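\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Sharp Forms of a Determinantal Inequality for the Procrustes Mean with an Application in Diffusion Tensor Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $P$ and $Q$ be the positive square roots of the Procrustes (Wasserstein) mean and of the Euclidean root mean of $m$ positive definite $n\times n$ matrices. For $m=2$, Audenaert showed that $\det P\le\det Q$. We prove, for every $m$, the stronger inequality
\[
\trace\left[(Q^{-1}P)^2\right]\le n.
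\]
For $m\ge n$ we find all possible spectra of $Q^{-1}P$. Apart from $(1,\ldots,1)$, they are exactly the positive vectors whose quadratic mean is below $1$ and whose largest entry is above $1$. For $m=2$ we also prove a reverse of the determinantal inequality, with the best constant in terms of $n$ and the condition number of one of the two matrices. These results quantify the swelling of interpolated diffusion tensors.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In diffusion tensor imaging (DTI) one measures a $3\times3$ covariance matrix at each point of a grid. To interpolate or smooth such data one takes weighted means of the matrices $D_1,\ldots,D_m$ at nearby grid points. Interpolation along a segment uses $m=2$, and interpolation within a cubic cell uses $m=8$. A mean with a large determinant inflates the diffusion ellipsoid, an artefact known as swelling.

Given a metric $d$ and positive weights $w_i$ that sum to $1$, the associated mean is the minimiser of $\sum_i w_i\,d(X,D_i)^2$. We are concerned with two of the metrics studied in \cite{dryden,zhou}, the Euclidean root metric and the Procrustes metric:
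\[
d_H(X,Y)=||X^{1/2}-Y^{1/2}||_2,\qquad
d_S(X,Y)=\min_{R\ \mathrm{unitary}}||X^{1/2}-RY^{1/2}||_2 .
\]
Here $||\cdot||_2$ is the Frobenius norm. Call the corresponding means $D_H$ and $D_S$. The second is also known as the Wasserstein mean \cite{AC,BJL1}. It is convenient to absorb the weights and to work with square roots, so we put
\be
Q_i=w_iD_i^{1/2},\qquad Q=D_H^{1/2}=Q_1+\cdots+Q_m,\qquad P=D_S^{1/2}.\label{eq:PQ}
\ee
For $m=2$ one has $P=|Q_1+U^*Q_2|$, where $|X|=(X^*X)^{1/2}$ and $Q_2Q_1=U|Q_2Q_1|$ is a polar decomposition. For $m\ge3$ the matrix $P$ is given only implicitly.

Audenaert \cite{aud} proved that
\be
\det(Q_1+U^*Q_2)\le\det(Q_1+Q_2),\label{eq:aud}
\ee
so that, between two tensors, Procrustes interpolation swells no more than Euclidean root interpolation. Lin \cite{lin} wrote this as $\det(A^2+|BA|)\le\det(A^2+AB)$ and extended it to $\det(A^2+|BA|^p)\le\det(A^2+A^pB^p)$ for $A,B\ge0$ and $0\le p\le2$. Further inequalities of that kind, and an account of Lin's conjectures, can be found in \cite{ghabries}. Bhatia, Jain and Lim \cite{BJL2} proved that $||D_H||\le||D_S||$ in the trace norm and the operator norm. They conjectured the same for all unitarily invariant norms, and also conjectured that $\det D_S\le\det D_H$ for every $m$. More recently, Vuong, Nguyen and Dinh \cite{VND} showed that for $m=2$ both means weakly majorise the Heron mean built from the matrix geometric mean.

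The comparisons of $D_S$ and $D_H$ just mentioned involve only the eigenvalues of each mean separately, and thus ignore the orientation of the two ellipsoids. Here we study the eigenvalues
\[
\nu_1\ge\nu_2\ge\cdots\ge\nu_n>0
\]
of $Q^{-1}P$, which we call the \emph{relative spectrum}. It is the complete invariant of the pair $(P,Q)$ under simultaneous congruence. Inequality (\ref{eq:aud}) says that for $m=2$ the geometric mean of the $\nu_j$ is at most $1$.

We ask which relative spectra can occur, and we answer this completely when $m\ge n$. In DTI this covers every mean of three or more positive definite tensors. For two tensors we also find out how much swelling can be avoided by choosing the Procrustes mean.

\section{Main Results}

Matrices are $n\times n$ and complex unless we say otherwise. The number $m\ge2$ and the positive weights $w_i$ are fixed but arbitrary, and the notation is that of (\ref{eq:PQ}).

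\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] Let $D_1,\ldots,D_m$ be positive definite. If every $Q_i$ commutes with $Q$, then $P=Q$. In all other cases
\be
\nu_1^2+\cdots+\nu_n^2<n\qquad\mbox{and}\qquad\nu_1>1,\label{eq:region}
\ee
and moreover $\nu_1<\sqrt m$.
\item[(ii)] Conversely, let $m\ge n$. Then every vector $\nu_1\ge\cdots\ge\nu_n>0$ that satisfies (\ref{eq:region}) is the relative spectrum of some real positive definite matrices $D_1,\ldots,D_m$.
\end{enumerate}
\end{theorem}

For two matrices, part (i) gives
\be
\trace\left[\left((Q_1+Q_2)^{-1}|Q_1+U^*Q_2|\right)^2\right]\le n,\label{eq:two}
\ee
which replaces the geometric mean in (\ref{eq:aud}) by the quadratic mean. Part (ii) shows that for $m\ge n$ nothing further can be said about the relative spectrum. The hypothesis $m\ge n$ in (ii) is necessary, because (\ref{eq:region}) allows $\nu_1$ to approach $\sqrt n$. For $m<n$ we do not determine the exact set of relative spectra, but Corollary \ref{cor:majo} below gives the best weak majorisation bound on their squares.

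The first consequence is a remainder term for the determinantal inequality. It involves the Riemannian distance between $P$ and $Q$.

\begin{corollary}\label{cor:det}
Let $D_1,\ldots,D_m$ be positive definite and $d=||\log(Q^{-1/2}PQ^{-1/2})||_2$. Then
\[
\det P\le e^{-\phi(d)}\det Q,\qquad \phi(d):=d-\frac{1-e^{-2d}}{2}.
\]
For no $d>0$ can $\phi(d)$ be replaced by a larger number that is independent of $m$ and $n$.
\end{corollary}

Since $\phi(d)>0$ for $d>0$, this contains the determinantal inequality conjectured in \cite{BJL2}, together with its equality cases. It also says that the two means can have nearly the same determinant only if they are nearly the same matrix: as $\phi(d)\sim d^2$ for $d\to0$, a small relative difference $\epsilon$ between the determinants forces $d=O(\sqrt\epsilon)$, uniformly in $m$ and $n$.

\begin{corollary}\label{cor:majo}
Let $D_1,\ldots,D_m$ be positive definite. Then
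\be
\nu_1^2+\cdots+\nu_k^2\le\min(km,n),\qquad k=1,\ldots,n.\label{eq:majo}
\ee
In particular, $P\le\sqrt{\min(m,n)}\;Q$. For all $m\ge2$ and $n$, the bounds (\ref{eq:majo}) can be approached simultaneously. For $n\ge2$ and $r>0$, the inequality $\trace[(Q^{-1}P)^r]\le n$ holds for all positive definite $D_i$ if and only if $r\le2$.
\end{corollary}

Our second theorem is a reverse of (\ref{eq:aud}). For $\kappa\ge1$ let
\[
K(\kappa)=\frac{2}{\kappa(1+\kappa)}\left(\frac{1+\kappa+\kappa^2}{3}\right)^{3/2}.
\]

\begin{theorem}\label{th:rev}
Let $Q_1$ be positive definite, with ratio $\kappa$ between its largest and smallest eigenvalues. Let $Q_2$ be positive semidefinite, and let $Q_2Q_1=U|Q_2Q_1|$ with $U$ unitary. Then
\[
\det(Q_1+Q_2)\le K(\kappa)^{\lfloor n/2\rfloor}\det(Q_1+U^*Q_2).
\]
For a given $Q_1$, the constant is best possible whenever both extreme eigenvalues of $Q_1$ have multiplicity at least $\lfloor n/2\rfloor$. In particular, for $n\le3$ it is best possible for every $Q_1$.
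\end{theorem}

In terms of the geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$, the theorem says that
\[
\det(I+A^{1/2}B^{1/2})\le K(\kappa)^{\lfloor n/2\rfloor}\det(I+A\#B)
\]
for $B\ge0$ and for $A>0$ with condition number $\kappa^2$. As an example from DTI, suppose that the extreme eigenvalues of the $3\times3$ tensor $D_1$ have ratio $4$, so that $\kappa=2$. Then, whatever the second tensor and the weights,
\[
\det D_S\le\det D_H\le\frac{343}{243}\det D_S,
\]
and the constant cannot be lowered.

The next three sections collect the tools. Section \ref{sec:mean} describes the Procrustes mean through resolutions of the identity. Section \ref{sec:schur} deals with the Perron root of a Schur square, from which the two conditions (\ref{eq:region}) will reappear. Section \ref{sec:comp} bounds determinants of compressions. The theorems and corollaries are proved in Section \ref{sec:proof}.

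\section{Procrustes Mean\label{sec:mean}}

We use the following result from \cite{AC,BJL1}. For positive definite $D_i$, the Procrustes mean exists and is unique, and it is the only positive definite solution of
\[
X=\sum_i w_i\,(X^{1/2}D_iX^{1/2})^{1/2}.
\]
In our notation, $P$ is the only positive definite solution of
\be
P^2=\sum_i|Q_iP|.\label{eq:fix}
\ee

The next lemma is a familiar reformulation. Up to the weights, the $T_i$ in it are the optimal transport maps from the mean to the data; see \cite[eq.~(34)]{BJL2}, and \cite{VND} for a use of the same parametrisation when $m=2$.

\begin{lemma}\label{lem:T}
Positive definite matrices $P,Q_1,\ldots,Q_m$ satisfy (\ref{eq:fix}) if and only if there are positive definite $T_1,\ldots,T_m$ such that
\be
\sum_iT_i=I\qquad\mbox{and}\qquad Q_i=|PT_i|,\quad i=1,\ldots,m.\label{eq:T}
\ee
\end{lemma}
\textit{Proof.}
For $T_i>0$, the relation $Q_i^2=T_iP^2T_i$ is equivalent to $PQ_i^2P=(PT_iP)^2$, and hence to $PT_iP=|Q_iP|$. With the $T_i$ so defined, (\ref{eq:fix}) reads $\sum_iT_i=I$.
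\qed

Thus we may choose $P$ and the $T_i$ freely and recover the data as $D_i=|PT_i|^2/w_i^2$. The following lemma connects this description with the explicit formula for two matrices, and it allows them to be singular.

\begin{lemma}\label{lem:two}
Let $Q_1,Q_2\ge0$ and $Q_2Q_1=U|Q_2Q_1|$ with $U$ unitary. If $P=|Q_1+U^*Q_2|$ is invertible, then (\ref{eq:T}) holds for some $T_1,T_2\ge0$. If $Q_1,Q_2>0$, then $P$, $T_1$ and $T_2$ are positive definite.
\end{lemma}
\textit{Proof.}
Write $Q_1+U^*Q_2=WP$ with $W$ unitary, and put $Z_1=W^*Q_1$ and $Z_2=W^*U^*Q_2$. Then $Z_1+Z_2=P$ and $|Z_i|=Q_i$. Also $Z_2Z_1^*=W^*|Q_2Q_1|W$ is positive semidefinite, and so equals $Z_1Z_2^*$. Therefore
\[
Z_iP=Z_i(Z_1+Z_2)^*=Z_iZ_i^*+Z_2Z_1^*\ge0 .
\]
The matrices $T_i=P^{-1}Z_i=P^{-1}(Z_iP)P^{-1}$ have the required properties. If $Q_1,Q_2>0$, then $(Q_1+U^*Q_2)Q_1=Q_1^2+|Q_2Q_1|>0$. Hence $P$ is invertible, and so are the $T_i$.
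\qed

\section{Schur Squares\label{sec:schur}}

A real symmetric matrix $N$ is \emph{irreducible} if the only diagonal projections that commute with it are $0$ and $I$. Its Schur square $N\circ N$ is the matrix with entries $N_{jk}^2$, and we write $\rho(N)$ for the largest eigenvalue of $N\circ N$. This is a continuous function of $N$.

If $N$ is irreducible, the Perron--Frobenius theorem says that $\rho(N)$ is a simple eigenvalue of $N\circ N$, with an eigenvector whose entries are all positive. Once normalised to have sum $1$, this eigenvector depends continuously on $N$.

We also need a special case of Horn's theorem \cite{horn}: every real symmetric matrix is orthogonally similar to one with constant diagonal.

\begin{lemma}\label{lem:path}
Let $\nu_1\ge\cdots\ge\nu_n>0$ satisfy (\ref{eq:region}). Then there is a continuous path $N_\tau$, $0\le\tau\le1$, of irreducible real symmetric matrices, all with eigenvalues $\nu_1,\ldots,\nu_n$, such that $\rho(N_0)>1>\rho(N_1)$.
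\end{lemma}
\textit{Proof.}
Note that (\ref{eq:region}) forces $\nu_1>\nu_n$. Consider $N=W\diag(\nu)W^T$ with $W\in SO(n)$. By Horn's theorem we can choose $W$ so that $N^2$ has constant diagonal. The row sums of $N\circ N$ are the diagonal entries of $N^2$, so then
\[
\rho(N)=\frac1n\sum_j\nu_j^2<1 .
\]
Each entry of $N$ is a real analytic function of $W$ on the connected manifold $SO(n)$. None of these functions vanishes identically, since $\nu_1\ne\nu_n$. After a small change of $W$ we therefore still have $\rho(N)<1$, while all entries of $N$ are non-zero. In particular, $N$ is irreducible. By permuting the coordinates we may also assume that $W_{11}\ne0$.

For $t\ge1$ let $\Delta_t=\diag(t,1,\ldots,1)$. Let $W(t)$ be the result of Gram--Schmidt orthonormalisation of the columns of $\Delta_tW$, and put
\[
N(t)=W(t)\diag(\nu)W(t)^T .
\]
This is a continuous path with $N(1)=N$. As $t\to\infty$, the first column of $W(t)$ tends to $\pm e_1$, so that $N(t)_{11}\to\nu_1$. Hence $\rho(N(t))\ge N(t)_{11}^2>1$ for large $t$.

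It remains to check that $N(t)$ is irreducible. Let $\cF_a(t)$ be the span of the eigenvectors of $N(t)$ with eigenvalues at least $a$. By construction, $\cF_a(t)=\Delta_t\cF_a(1)$. A diagonal projection $\Pi$ that commutes with $N(t)$ leaves every $\cF_a(t)$ invariant. As it commutes with $\Delta_t$, it leaves every $\cF_a(1)$ invariant too. Being symmetric, $\Pi$ then commutes with the orthogonal projections onto these subspaces, and hence with $N$. Thus $\Pi=0$ or $\Pi=I$.

The required path is obtained by running $t$ from a large value down to $1$.
\qed

\section{Compressions\label{sec:comp}}

Let $X>0$, and let $L$ be a $k$-dimensional subspace of $\C^n$ with a basis given by the columns of $V$. Define
\[
\gamma_X(L)=\frac{\det(V^*X^{-1}V)\,\det(V^*X^2V)^{1/2}}{\det(V^*V)^{3/2}},
\]
and $\gamma_X(\{0\})=1$. This number does not depend on the basis, and it is unchanged when $X$ is multiplied by a positive scalar.

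For $k=1$ it is the ratio of two weighted power means of the eigenvalues of $X$, of orders $2$ and $-1$, and $K(\kappa)$ is the classical bound on that ratio \cite{CS}. The extension to determinants below uses standard arguments. It is modelled on the determinantal Kantorovich inequality of Bloomfield and Watson \cite{BW} and Knott \cite{knott}.

\begin{lemma}\label{lem:gamma}
Let $X>0$ have condition number $\kappa$, and let $\dim L=k$. Then
\[
1\le\gamma_X(L)\le K(\kappa)^{\min(k,n-k)} .
\]
If $k\le n/2$ and both extreme eigenvalues of $X$ have multiplicity at least $k$, then the upper bound is attained for some $L$.
\end{lemma}
\textit{Proof.}
Scale $X$ so that its extreme eigenvalues are $1$ and $\kappa$. Let the columns of $W$ be an orthonormal basis of $L$, and put $F=W^*X^{-1}W$ and $H=W^*X^2W$. The lower bound follows from the standard inequalities $F\ge(W^*XW)^{-1}$ and $H\ge(W^*XW)^2$.

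Let $\alpha=1+\kappa+\kappa^2$ and $\beta=\kappa(1+\kappa)$. For $1\le x\le\kappa$,
\be
x^3-\alpha x+\beta=(x-1)(x-\kappa)(x+1+\kappa)\le0 .\label{eq:cubic}
\ee
Thus $X^2+\beta X^{-1}\le\alpha I$, and so $H+\beta F\le\alpha I$. By concavity of $\log\det$,
\[
\det(H)\,\det(\beta F/2)^2\le\det\left(\frac{H+\beta F}{3}\right)^3\le\left(\frac{\alpha}{3}\right)^{3k}.
\]
Since $K(\kappa)=(2/\beta)(\alpha/3)^{3/2}$, this says that $\gamma_X(L)\le K(\kappa)^k$.

Next let the columns of $W_\perp$ be an orthonormal basis of $L^\perp$. Jacobi's identity for complementary minors states that $\det(W^*YW)=\det(Y)\det(W_\perp^*Y^{-1}W_\perp)$ for invertible $Y$. Applied to $Y=X^{-1}$ and $Y=X^2$, it gives $\gamma_X(L)=\gamma_{X^{-1}}(L^\perp)$. As $X^{-1}$ also has condition number $\kappa$, we obtain $\gamma_X(L)\le K(\kappa)^{n-k}$.

For the last assertion we may assume that $\kappa>1$. Take orthonormal eigenvectors $a_1,\ldots,a_k$ for the eigenvalue $1$ and $b_1,\ldots,b_k$ for the eigenvalue $\kappa$. Since $1<\alpha/3<\kappa^2$, there is a $\theta$ with $\cos^2\theta+\kappa^2\sin^2\theta=\alpha/3$. Let $W$ have columns $a_j\cos\theta+b_j\sin\theta$. Then $H=(\alpha/3)I$. Equality holds in (\ref{eq:cubic}) at $x=1$ and $x=\kappa$, so $\beta F=(2\alpha/3)I$. Hence $\gamma_X(L)=K(\kappa)^k$.
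\qed

\section{Proofs of the theorems\label{sec:proof}}

We begin with the lemma behind part (i) of Theorem \ref{th:main}. It consists of two applications of the matrix Cauchy--Schwarz inequality, each written out as a sum of squares. The operator norm is denoted by $||\cdot||$.

\begin{lemma}\label{lem:key}
Let $P>0$ and $T_i>0$ with $\sum_iT_i=I$. Write the polar decompositions as $PT_i=U_iQ_i$, and put $Q=\sum_iQ_i$ and $M=\sum_iU_iT_i$. Then $M$ has positive eigenvalues, and the eigenvalues $\nu_j$ of $Q^{-1}P$ satisfy
\[
\sum_j\nu_j^2\le n-\sum_i||(U_i-M)T_i^{1/2}||_2^2,\qquad\nu_1^2\le\sum_i||T_i|| .
\]
\end{lemma}
\textit{Proof.}
Let $G=\sum_iT_iQ_i^{-1}T_i$. Using $\sum_iT_i=I$ and $\sum_iQ_i=Q$, we find
\[
G-Q^{-1}=\sum_i(T_i-Q^{-1}Q_i)\,Q_i^{-1}\,(T_i-Q^{-1}Q_i)^*\ge0 .
\]
Because $PT_iQ_i^{-1}=U_i$, we have $PG=M$. So $M$ is similar to $P^{1/2}GP^{1/2}$. This matrix dominates $P^{1/2}Q^{-1}P^{1/2}$, which is similar to $Q^{-1}P$. By Weyl's monotonicity principle, the eigenvalues $\mu_1\ge\cdots\ge\mu_n$ of $M$ satisfy $\mu_j\ge\nu_j>0$.

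The second sum of squares is
\be
\sum_iU_iT_iU_i^*-MM^*=\sum_i(U_i-M)\,T_i\,(U_i-M)^*\ge0 .\label{eq:sos}
\ee
Take the trace, and note that $\sum_i\trace U_iT_iU_i^*=n$. With Schur's inequality $\sum_j\mu_j^2\le\trace MM^*$, this gives the first claim. The second follows from $\mu_1^2\le||MM^*||$ and (\ref{eq:sos}).
\qed

\textit{Proof of Theorem \ref{th:main}(i).}\\
If every $Q_i$ commutes with $Q$, then $\sum_i|Q_iQ|=Q^2$. Hence $P=Q$, by uniqueness in (\ref{eq:fix}).

In general, take the $T_i$ from Lemma \ref{lem:T} and apply Lemma \ref{lem:key}. Since $m\ge2$, we have $||T_i||<1$ for each $i$, so $\nu_1^2<m$. We also get $\sum_j\nu_j^2\le n$.

Suppose that $\sum_j\nu_j^2=n$. Then $U_i=M$ for all $i$, because the $T_i$ are invertible. Thus $M$ is a unitary matrix with positive eigenvalues, so $M=I$ and $PT_i=Q_i$. Summing over $i$ gives $P=Q$. Moreover $PT_i$ is Hermitian, so $P$ commutes with $T_i$, and hence $Q=P$ commutes with every $Q_i$.

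Suppose finally that $\nu_1\le1$, that is, $P\le Q$. We use the inequality $\trace Q^2\le\trace P^2$ from \cite[Theorem 2]{BJL2}. In the present notation it follows from
\[
\trace Q^2=\sum_i\trace\left[(T_i^{1/2}QU_i^*)(PT_i^{1/2})\right]
\le\left(\sum_i\trace T_iQ^2\right)^{1/2}\left(\sum_i\trace T_iP^2\right)^{1/2},
\]
where the right-hand side equals $||Q||_2\,||P||_2$. So $\trace[(Q-P)(Q+P)]\le0$, with $Q-P\ge0$ and $Q+P>0$. This forces $P=Q$. Then $\sum_j\nu_j^2=n$, and we are back in the previous case.

Therefore both inequalities (\ref{eq:region}) hold unless every $Q_i$ commutes with $Q$.
\qed

\textit{Remark.}
Inequality (\ref{eq:two}) remains true for positive semidefinite $Q_1,Q_2$ and any unitary polar factor $U$, provided that $Q_1+U^*Q_2$ is invertible. To see this, take $T_1,T_2$ from Lemma \ref{lem:two}. The matrix $Q=|PT_1|+|PT_2|$ is invertible, because $T_1$ and $T_2$ have no common null vector. Now apply Lemma \ref{lem:key} to $(1-\epsilon)T_i+\epsilon I/2$ and let $\epsilon\to0$. If $Q_1+U^*Q_2$ is singular, then (\ref{eq:aud}) is trivial. So $|\det(Q_1+U^*Q_2)|\le\det(Q_1+Q_2)$ follows in all cases.

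\textit{Proof of Theorem \ref{th:main}(ii).}\\
By Lemma \ref{lem:T}, it suffices to find real positive definite $P$ and $T_i$, with $\sum_iT_i=I$, such that $(\sum_i|PT_i|)^{-1}P$ has the prescribed eigenvalues. Splitting one $T_i$ into equal parts does not change $\sum_i|PT_i|$, so we may take $m=n$. We first treat the limiting case in which the $T_i$ are the coordinate projections, and then pass to positive definite $T_i$ by a fixed point argument.

Let $\cO$ be the set of irreducible real positive definite matrices, which is open in the space of real symmetric matrices. For $N\in\cO$, let $s$ be the normalised Perron vector of $N\circ N$, and put
\[
S=\diag(s),\qquad P(N)=S^{1/2}NS^{1/2}.
\]
Then
\be
||P(N)e_j||^2=s_j\sum_kN_{jk}^2s_k=\rho(N)\,s_j^2 .\label{eq:perron}
\ee
For $0\le\epsilon\le1$ define
\[
T_j^\epsilon=(1-\epsilon)e_je_j^T+\frac{\epsilon}{n}I,\qquad
Q_\epsilon(N)=\sum_{j=1}^n|P(N)T_j^\epsilon| .
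\]
The $T_j^\epsilon$ sum to $I$, and they are positive definite for $\epsilon>0$. We have $|P(N)e_je_j^T|=||P(N)e_j||\,e_je_j^T$, so (\ref{eq:perron}) gives $Q_0(N)=\rho(N)^{1/2}S$. Thus $Q_\epsilon(N)$ is positive definite for all $\epsilon\in[0,1]$. The real symmetric matrix
\[
\Gamma_\epsilon(N)=\rho(N)^{1/2}\,Q_\epsilon(N)^{-1/2}P(N)\,Q_\epsilon(N)^{-1/2}
\]
is jointly continuous in $(\epsilon,N)$, and $\Gamma_0(N)=N$.

Let $N_\tau$ be the path from Lemma \ref{lem:path}, and let $B$ be the ball of real symmetric matrices $E$ with $||E||\le\delta$. Choose $\delta>0$ so small that, for all $E\in B$ and $\tau\in[0,1]$,
\[
N_\tau+E\in\cO\qquad\mbox{and}\qquad\rho(N_0+E)>1>\rho(N_1+E).
\]
The matrices $N=N_\tau+E$ form a compact subset of $\cO$. We can therefore fix $\epsilon>0$ such that $N-\Gamma_\epsilon(N)\in B$ for all of them.

Let $c(x)=\min(1,\max(0,x))$. The map
\[
(\tau,E)\mapsto\Big(c\big(\tau+\rho(N)-1\big),\;N-\Gamma_\epsilon(N)\Big),\qquad N=N_\tau+E,
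\]
is continuous and sends the compact convex set $[0,1]\times B$ into itself. By Brouwer's theorem it has a fixed point. At this point $\tau=0$ is impossible, since then $\rho(N)>1$, and $\tau=1$ is impossible, since then $\rho(N)<1$. So $0<\tau<1$, and the first coordinate gives $\rho(N)=1$. The second coordinate gives $\Gamma_\epsilon(N)=N_\tau$. Hence $Q_\epsilon(N)^{-1}P(N)$ is similar to $N_\tau$, whose eigenvalues are $\nu_1,\ldots,\nu_n$.
\qed

\textit{Proof of Corollary \ref{cor:det}.}\\
Put $x_j=\log\nu_j$, so that $\sum_jx_j^2=d^2$. We may assume that $d>0$. Let
\[
\psi(x)=\frac{e^{2x}-1-2x}{2}=2x^2\int_0^1(1-t)e^{2tx}\,dt .
\]
The integral increases with $x$, and $x_j\ge-d$. Hence $\psi(x_j)\ge x_j^2\,\psi(-d)/d^2$. By Theorem \ref{th:main}(i) we have $\sum_j(e^{2x_j}-1)\le0$, and so
\[
\log\frac{\det Q}{\det P}=-\sum_jx_j\ge\sum_j\psi(x_j)\ge\psi(-d)=\phi(d).
\]

To prove optimality, fix $d>0$ and $0<a<(1-e^{-2d})/2$. For large $n$ let
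\[
x_1=\cdots=x_{n-1}=\frac{a}{n-1},\qquad x_n=-\left(d^2-\frac{a^2}{n-1}\right)^{1/2}.
\]
Then $\sum_jx_j^2=d^2$ and $x_1>0$. As $n\to\infty$, the sum $\sum_j(e^{2x_j}-1)$ tends to $2a+e^{-2d}-1<0$. By Theorem \ref{th:main}(ii) with $m=n$, the numbers $e^{x_j}$ form a relative spectrum once $n$ is large enough. Finally $-\sum_jx_j\to d-a$, and $d-a$ can be taken arbitrarily close to $\phi(d)$.
\qed

\textit{Proof of Corollary \ref{cor:majo}.}\\
The bounds (\ref{eq:majo}) follow from $\nu_1^2\le m$ and $\sum_j\nu_j^2\le n$. The case $k=1$ is the stated inequality between $P$ and $Q$.

Equation (\ref{eq:fix}) respects direct sums, so the relative spectrum of a direct sum is the union of the relative spectra of its blocks. In dimension $l\le m$, the vector $(\nu_1^2,\ldots,\nu_l^2)$ can be made arbitrarily close to $(l,0,\ldots,0)$. This is trivial for $l=1$ and follows from Theorem \ref{th:main}(ii) for $l\ge2$.

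Write $n=qm+l$ with $0\le l<m$, and take $q$ such blocks of size $m$ and, if $l>0$, one of size $l$. The squared relative spectrum then approaches $(m,\ldots,m,l,0,\ldots,0)$, with $q$ entries equal to $m$. The partial sums of this vector are $\min(km,n)$.

For $0<r\le2$ we have $\sum_j\nu_j^r\le n$ by the power mean inequality. For $r>2$, take one block of size $2$ and $n-2$ blocks of size $1$. Then $\sum_j\nu_j^r$ approaches $2^{r/2}+n-2>n$.
\qed

\textit{Proof of Theorem \ref{th:rev}.}\\
As in \cite{aud}, we pass to the geometric mean
\[
C=Q_1^{-2}\#Q_2^2=Q_1^{-1}|Q_2Q_1|Q_1^{-1}.
\]
It satisfies $U^*Q_2=Q_1C$ and $CQ_1^2C=Q_2^2$. The quantity to be bounded is therefore
\be
\frac{\det(Q_1+Q_2)}{\det(Q_1+U^*Q_2)}=\frac{\det(I+Q_1^{-1}Q_2)}{\det(I+C)} .\label{eq:ratio}
\ee
The right-hand side is continuous in $Q_2\ge0$, so for the bound we may assume that $Q_2>0$.

Diagonalise $C$ and $Q_2$ by a common congruence: $C=VV^*$ and $Q_2=V\Lambda V^*$, with $V$ invertible and $\Lambda$ positive and diagonal. The equation $CQ_1^2C=Q_2^2$ becomes
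\[
V^*Q_1^2V=\Lambda\,V^*V\,\Lambda .
\]
For $J\subseteq\{1,\ldots,n\}$, let $V_J$ consist of the columns of $V$ indexed by $J$, let $L_J$ be their span, and let $\Lambda_J$ be the corresponding principal submatrix of $\Lambda$. Comparing principal minors in the last equation gives
\[
\det\Lambda_J=\left(\frac{\det(V_J^*Q_1^2V_J)}{\det(V_J^*V_J)}\right)^{1/2}.
\]
Now $\det(I+Y)$ is the sum of all principal minors of $Y$, the empty minor being $1$. Hence
\begin{eqnarray*}
\det(I+C)&=&\det(I+V^*V)=\sum_J\det(V_J^*V_J),\\
\det(I+Q_1^{-1}Q_2)&=&\det(I+\Lambda V^*Q_1^{-1}V)=\sum_J\det(\Lambda_J)\det(V_J^*Q_1^{-1}V_J)\\
&=&\sum_J\gamma_{Q_1}(L_J)\det(V_J^*V_J).
\end{eqnarray*}
So the ratio (\ref{eq:ratio}) is a convex combination of the numbers $\gamma_{Q_1}(L_J)$. By Lemma \ref{lem:gamma} it lies between $1$ and $K(\kappa)^{\lfloor n/2\rfloor}$. The upper bound is the inequality of the theorem, and the lower bound is another proof of (\ref{eq:aud}).

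To see that the constant is best possible, let $L$ be any $k$-dimensional subspace, with an orthonormal basis given by the columns of $W$. Put $F=W^*Q_1^{-1}W$ and $H=W^*Q_1^2W$, and take $Q_2=t\,WH^{1/2}W^*$ with $t>0$. Then $Q_1Q_2^2Q_1=(t\,Q_1WW^*Q_1)^2$, so that $C=t\,WW^*$. The ratio (\ref{eq:ratio}) equals
\[
\frac{\det(I+t\,H^{1/2}F)}{(1+t)^k},
\]
which tends to $\gamma_{Q_1}(L)$ as $t\to\infty$. Thus, for every $Q_1>0$, the supremum of (\ref{eq:ratio}) over $Q_2$ is exactly $\max_L\gamma_{Q_1}(L)$. Under the stated condition on the multiplicities, Lemma \ref{lem:gamma} shows that this maximum is $K(\kappa)^{\lfloor n/2\rfloor}$. If $Q_1$ is real, then the extremal $W$, and hence $Q_2$, can be chosen real.
\qed

\end{document}
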